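\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\title{\bf A Short Proof of the Extreme Scenario Theorem for\\
Unrelated Parallel Machine Scheduling with Setup Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Evaluating a schedule by its maximum regret requires a worst-case scenario. For makespan scheduling on unrelated parallel machines with sequence-dependent setup times and interval processing times, Gao, Wang and Shi showed that any worst-case scenario can be replaced by an extreme one without losing a given critical machine. This paper gives a simpler proof of their theorem. The difference between two machine completion times is an affine function of the scenario, and the signs of its coefficients identify a maximizer. This gives one inequality, and the two assertions of the theorem follow from two substitutions in it. The proof needs no case analysis, intermediate scenario or auxiliary result. It also applies when the setup times are uncertain.
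\end{abstract}

\section{INTRODUCTION}\label{section1}

A production schedule often has to be fixed before the processing times are known. When only an interval is available for each of them, a schedule can be judged by its regret: the amount by which its makespan exceeds the best makespan achievable with hindsight. The maximum regret is taken over a continuum of scenarios, so a reduction to finitely many scenarios is the natural first step towards an algorithm.

Gao, Wang and Shi \cite{gao} give such a reduction for unrelated parallel machines with sequence-dependent setup times. Their main theorem \cite[Theorem 1]{gao} starts from a machine that finishes last in a worst-case scenario. Move the processing times used by that machine to their upper bounds, and all others to their lower bounds. Then the machine still finishes last, and the scenario is still a worst case. Their regret evaluation method, and hence their heuristic, rests on this theorem.

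This paper makes the following contributions.
\begin{enumerate}
\item We prove the full theorem in a few lines. Instead of computing how makespans change between two scenarios, we compare the completion times of two machines, for which the extremal scenario can be read off from signs.
\item We obtain both assertions from the same inequality. One follows by comparing the schedule with itself, and the other by comparing it with an optimal schedule.
\item We observe that the same proof covers interval setup times, a variant left for future work in \cite{gao}.
\end{enumerate}

Section \ref{section2} discusses earlier work and Section \ref{section3} fixes the model. Section \ref{section4} contains the theorem and its proof. Section \ref{section5} compares the proof with earlier ones, and Section \ref{section6} concludes.

\section{Literature Review}\label{section2}

Extreme scenarios are a standard tool for min-max regret problems with interval data. When the objective is a sum of element costs, a worst case for a solution puts its own elements at their upper bounds and the others at their lower bounds. See Yaman et al.\ \cite{yaman} for spanning trees and Aissi et al.\ \cite{aissi} for a survey. The reason is that elements shared with a rival solution cancel. Our sign argument is this classical idea, applied to a pair of machines instead of a pair of solutions. Averbakh \cite{averbakh} gives a reduction to extreme scenarios for bottleneck objectives.

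For the makespan with interval processing times, Kouvelis et al.\ \cite{kouvelis} use extreme scenarios in the two-machine flow shop. Xu et al.\ \cite{xu} use the critical-machine construction on identical parallel machines; their result is the closest predecessor of the theorem considered here. Related parallel machine models are studied by J\'ozefczyk and Siepak \cite{js} and, with setups, by Hu et al.\ \cite{hu}. Gao et al.\ \cite{gao} treat unrelated machines with setups. The theorem below is theirs, as is the terminology we follow. Our last step, comparing with a schedule that is optimal in the original scenario, also ends their proof.

For uncertain release dates and fixed processing times, Bachtler et al.\ \cite{bachtler} prove an analogous reduction on a single machine. {\L}awrynowicz and J\'ozefczyk \cite{lj} give one for unrelated machines.

We are not aware of an earlier proof that derives both assertions from a single sign comparison. The comparison in Section \ref{section5} is with the proofs in \cite{gao,bachtler,lj}. The other works are cited for their results and ideas, and their proofs have not been re-examined here.

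\section{Problem Formulation}\label{section3}

The model is that of \cite{gao}. A schedule assigns every job to one machine and orders the jobs on each machine. All jobs are available at time zero. Each job is preceded by a setup whose fixed length depends on the machine, the job and its predecessor, if any.

\medskip
{\bf Notations}
\begin{description}
\item[$M,N$] the machines $\{1,\dots,m\}$ and the jobs $\{1,\dots,n\}$;
\item[$\Phi$] the finite set of schedules;
\item[$S$] the set of scenarios; a scenario $s$ is any choice of processing times $p^s_e\in[\underline p_e,\overline p_e]$, one for each machine--job pair $e=(i,j)\in M\times N$;
\item[$A_i(\pi)$] the set of pairs $(i,j)$ such that schedule $\pi$ assigns job $j$ to machine $i$;
\item[$T_i(\pi)$] the total setup time on machine $i$ in $\pi$, which does not depend on the scenario.
\end{description}

The completion time of machine $i$ in schedule $\pi$ under scenario $s$ is
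\begin{equation}\label{load}
F_i(\pi,s)=T_i(\pi)+\sum_{e\in A_i(\pi)}p^s_e .
\end{equation}
The makespan, the optimal makespan and the regret are
\[
F(\pi,s)=\max_{i\in M}F_i(\pi,s),\qquad
F^s_*=\min_{\sigma\in\Phi}F(\sigma,s),\qquad
R(\pi,s)=F(\pi,s)-F^s_* .
\]
A \emph{worst-case scenario} for $\pi$ is one that attains $R_{\max}(\pi)=\max_{s\in S}R(\pi,s)$. The robust problem is to minimize $R_{\max}$ over $\Phi$.

\section{Theoretical Analysis on Worst-case Scenarios}\label{section4}

The statement uses two definitions.

\begin{definition}
Machine $f$ is critical in $\pi$ under $s$ if $F_f(\pi,s)=F(\pi,s)$.
\end{definition}

\begin{definition}\label{def:extreme}
Given a schedule $\pi$ and a machine $f$, the extreme scenario $s^f$ has processing times
\[
p^{s^f}_e=
\begin{cases}
\overline p_e, & e\in A_f(\pi),\\
\underline p_e, & e\notin A_f(\pi).
\end{cases}
\]
\end{definition}

This is the scenario specified in the proof in \cite{gao}. The displayed definition there omits a necessary condition; see Appendix \ref{appendix}.

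\begin{theorem}[Gao, Wang and Shi]\label{main}
Suppose that $s^0$ is a worst-case scenario for a schedule $\pi$, and that machine $f$ is critical in $\pi$ under $s^0$. Then

(a) $f$ is critical in $\pi$ under $s^f$;

(b) $s^f$ is a worst-case scenario for $\pi$.
\end{theorem}

\begin{proof}
Fix any schedule $\sigma$, and let machine $i$ be critical in $\sigma$ under $s^f$. By \eqref{load}, the difference
\[
F_f(\pi,s)-F_i(\sigma,s)
\]
is an affine function of the processing times. The coefficient of $p^s_e$ is $0$ or $1$ for $e\in A_f(\pi)$, and $0$ or $-1$ for $e\notin A_f(\pi)$. Hence the difference is largest at $s=s^f$, and
\begin{equation}\label{key}
F_f(\pi,s^f)-F(\sigma,s^f)
\;\ge\; F_f(\pi,s^0)-F_i(\sigma,s^0)
\;\ge\; F(\pi,s^0)-F(\sigma,s^0).
\end{equation}
The last step uses $F_f(\pi,s^0)=F(\pi,s^0)$ and $F_i(\sigma,s^0)\le F(\sigma,s^0)$.

Take $\sigma=\pi$. The right side of \eqref{key} is $0$, which gives (a).

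Take $\sigma$ optimal under $s^0$. The right side is $R_{\max}(\pi)$ and the left side is at most $F(\pi,s^f)-F^{s^f}_*=R(\pi,s^f)$, which gives (b).
\end{proof}

A worst-case scenario exists, since $R(\pi,\cdot)$ is continuous on the compact set $S$. Also $F_i(\pi,s^i)-F^{s^i}_*\le R(\pi,s^i)\le R_{\max}(\pi)$ for every machine $i$, and Theorem \ref{main} gives equality throughout for $i=f$. Therefore
\[
R_{\max}(\pi)=\max_{i\in M}\bigl(F(\pi,s^i)-F^{s^i}_*\bigr)
=\max_{i\in M}\bigl(F_i(\pi,s^i)-F^{s^i}_*\bigr).
\]
The first equality is the evaluation formula used in \cite{gao}.

The proof uses only that each completion time is a constant plus the sum of a subset of the parameters, and that the parameters range independently over intervals. Suppose that the setup times also range over independent intervals. Index them by triples $(i,j,k)$, meaning that job $k$ directly follows job $j$ on machine $i$, with $j=0$ if $k$ comes first. A schedule uses each triple at most once. Add the triples used by machine $i$ to $A_i(\pi)$ and put $T_i(\pi)=0$. Then \eqref{load} holds, so Theorem \ref{main} holds with the same proof. The scenario $s^f$ now also puts the setups performed on machine $f$ at their upper bounds and all other setups at their lower bounds. Likewise, indexing the processing times by jobs alone gives the theorem for identical machines.

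\section{Comparison with Earlier Proofs}\label{section5}

The proof in \cite{gao} works with changes of makespan. Before its final substitution, it establishes
\begin{equation}\label{old}
F(\sigma,s^f)-F(\sigma,s^0)\le F(\pi,s^f)-F(\pi,s^0)
\end{equation}
in four steps:
\begin{enumerate}
\item it bounds the left side, a difference of maxima, by a maximum of differences;
\item it expands each difference and splits it into two sums;
\item it evaluates the right side exactly and splits it in the same way;
\item it compares the sums in pairs, treating $i=f$ and $i\ne f$ separately.
\end{enumerate}
Assertion (a) is not argued separately there. It is equivalent to the evaluation in step 3, so it is needed on the way to (b).

The inspection of signs replaces all four steps. The point is to keep $F_f(\pi,s^f)$ on the left of \eqref{key}, rather than $F(\pi,s^f)$. We then need not know which machine of $\pi$ is critical under $s^f$, and no change of makespan has to be calculated. Once (a) is known, the outer inequality in \eqref{key} rearranges to \eqref{old}. But at $\sigma=\pi$, inequality \eqref{old} says nothing, whereas \eqref{key} proves (a).

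Bachtler et al.\ \cite[Lemmas 2 and 3]{bachtler} follow another natural route in their release date model. They first raise the critical parameter and then lower the others. This needs an intermediate scenario and a perturbation lemma, and both the makespan and the optimal value must be followed through each stage. The proof above needs none of these.

The argument of {\L}awrynowicz and J\'ozefczyk \cite[Section 3]{lj} is short and, like ours, keeps an explicit expression for the critical completion time. That expression contains only one uncertain parameter. The main step, that its excess over the optimal makespan is largest in the extreme scenario, is stated there without a derivation. Here the corresponding step is proved by the signs of the coefficients.

\section{Conclusion}\label{section6}

The extreme scenario $s^f$ maximizes the amount by which machine $f$ of $\pi$ finishes later than any given machine of any given schedule. Both assertions of the theorem of Gao, Wang and Shi follow directly from this observation, with fixed or interval setup times. The proof does not change the computational task: the evaluation formula still involves up to $m$ deterministic scheduling problems.

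\appendix
\section{The Definition of the Extreme Scenario}\label{appendix}

Read literally, the display in \cite[Definition 2]{gao} sets $p_{ij}=\overline p_{ij}$ on every machine $i$ whenever $\pi$ assigns job $j$ to $f$. The proof in \cite{gao} explicitly adds the condition $i=f$, as does Definition \ref{def:extreme}. The theorem is false without this condition.

Take one job, two machines, zero setup times and $p_{11},p_{21}\in[1,2]$, and let $\pi$ assign the job to machine 1. This machine is always critical, and the regret is $p_{11}-\min\{p_{11},p_{21}\}$. Its maximum is $1$, attained at $(p_{11},p_{21})=(2,1)$, which is the scenario $s^1$ of Definition \ref{def:extreme}. The literal reading gives $(2,2)$, where the regret is $0$.

\end{document}
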